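# The Influence Function of Projection-Pursuit Principal Components for Nonsmooth Scales

Claude

*Autonomous unpublished manuscript*

**Abstract:** Croux and Ruiz-Gazen (2005) obtained the influence function of projection-pursuit principal components at elliptical distributions with distinct eigenvalues. They assumed that the scale used as projection index is twice continuously differentiable under point contamination. We remove this assumption in the same model. If the contaminated scale is continuous in the contaminating point and has a first order expansion, which may have jumps, then their formula holds for all eigenvectors in the sense of distributions. This covers the median absolute deviation. Pointwise convergence holds under a local condition weaker than theirs, and can fail without it. The proof rests on a non-asymptotic linearization, averaged over rotations, that applies to any small continuous perturbation of the projection index. For positive model densities and continuous scale estimators with a first order expansion that is equicontinuous over directions, we also show that the asymptotic variance computed from the formula is a lower bound on the limiting mean squared error. At the normal model, such a scale with efficiency $e$ gives eigenvectors with efficiency at most $e/(2-e)$.

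**Key words:** Efficiency, Influence function, Median absolute deviation, Principal components, Projection-pursuit, Weak derivative.

**AMS subject classifications:** 62F35, 62H25

## 1 Introduction

Projection-pursuit (PP) principal components are obtained by maximizing a robust scale $S$ of the projected data over successive orthogonal directions. The method is due to Li and Chen (1985), who established its consistency and breakdown properties.

Its influence function, in the sense of Hampel et al. (1986), was found by Croux and Ruiz-Gazen (2005, Theorem 1). If $\psi$ is the influence function of $S$, then $\psi$ governs the eigenvalues and its derivative $\psi'$ governs the eigenvectors. Their proof differentiates a Lagrange equation, and requires two continuous derivatives of the contaminated scale in the amount and position of the contamination. This excludes the median absolute deviation (MAD), one of the most common indices.

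Related formulas for smooth indices were given by Boente, Pires and Rodrigues (2002) for common principal components, and by Bali and Boente (2015) for the functional estimators of Bali et al. (2011). Cui, He and Ng (2003) proved asymptotic normality under regularity conditions, and explained the need for a continuous $\psi$. We know of no result giving the first order behaviour of the eigenvectors from first order information on the scale alone.

We prove such a result by averaging over the position of the contamination. For the first eigenvector the reason it works is the envelope theorem (Danskin 1967): the maximizer can be read off from a derivative of the maximum, and integration by parts moves this derivative onto the averaging weight. The later eigenvectors are harder. They are searched for in a subspace that depends on the earlier ones, possibly discontinuously, and a rough index may behave quite differently on two nearby subspaces. We construct a deformation that leaves this subspace exactly fixed, and show that it nearly preserves the averaging measure.

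Section 2 defines the functionals. Section 3 gives the influence function and the non-asymptotic bound behind it, and Section 4 the consequences for the estimators. Two examples follow in Section 5, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Projection-Pursuit Functionals

Let $S$ be a scale functional, so that $S(cY+b)=|c|S(Y)$. For a distribution $G$ on $\mathbb R^p$, $p\ge2$, let $G^a$ be the law of $a^tX$ when $X\sim G$. The eigenvector $v_{S,k}(G)$ maximizes $S(G^a)$ over unit vectors $a$ orthogonal to $v_{S,1}(G),\dots,v_{S,k-1}(G)$. The eigenvalue $\lambda_{S,k}(G)$ is the square of this maximum, and the dispersion matrix is $C_S=\sum_k\lambda_{S,k}v_{S,k}v_{S,k}^t$.

Throughout, the model $H$ has density
$$\det(\Sigma)^{-1/2}g\big((x-\mu)^t\Sigma^{-1}(x-\mu)\big),$$
with $g$ continuous. The matrix $\Sigma$ has eigenvalues $\lambda_1>\dots>\lambda_p>0$ and eigenvectors $v_1,\dots,v_p$. By equivariance we take $\mu=0$ and let the $v_k$ be the coordinate vectors. Signs are fixed by $v_k^tv_{S,k}\ge0$, and ties are broken in any measurable way. Put
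$$z=\Sigma^{-1/2}x,\qquad Z=\Sigma^{-1/2}X,\qquad c_{kj}=\frac{\sqrt{\lambda_k\lambda_j}}{\lambda_k-\lambda_j}\quad(j\ne k).$$
Under $H$, all projections $u^tZ$ with $\|u\|=1$ have the same law $F_0$. We normalize $S(F_0)=1$.

For $X\sim G$, define $f_G(u)=\log S(u^tZ)$ on the unit sphere, so that $f_H=0$. With $u(a)=\Sigma^{1/2}a/\|\Sigma^{1/2}a\|$,
$$\log S(G^a)=\tfrac12\log(a^t\Sigma a)+f_G(u(a)).\tag{2.1}$$
Let $\operatorname{osc}(f;u,r)$ be the supremum minus the infimum of $f$ over the unit vectors within distance $r$ of $u$.

**Lemma 1.** *There are constants $\delta_0>0$, $K_0\ge1$ and $C$, depending only on $\Sigma$, with the following property. Suppose that $f_G$ is continuous and $\sup|f_G|\le\delta^2$, where $0<\delta\le\delta_0$. Put $\omega=\sum_i\operatorname{osc}(f_G;v_i,K_0\delta)$. Then, for all $k$ and every choice of maximizers,*
$$\|v_{S,k}(G)-v_k\|^2\le C\omega,\qquad\Big|\tfrac12\log\frac{\lambda_{S,k}(G)}{\lambda_k}-f_G(v_k)\Big|\le C\omega .$$

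Since $\omega\le2p\delta^2$, a perturbation of size $\varepsilon$ moves the eigenvectors by $O(\sqrt\varepsilon)$. The influence function concerns a term of the much smaller order $\varepsilon$.

## 3 Influence Function

Let $\Delta_x$ be the point mass at $x$, and put
$$H_{\varepsilon,x}=(1-\varepsilon)H+\varepsilon\Delta_x,\qquad s(\varepsilon,y)=S\big((1-\varepsilon)F_0+\varepsilon\Delta_y\big).$$
We use the following first order condition.

**(S1)** On each bounded interval, for small $\varepsilon$, the function $s(\varepsilon,\cdot)$ is continuous and $s(\varepsilon,y)=1+O(\varepsilon)$ uniformly. Moreover, for almost every $y$,
$$\frac{s(\varepsilon,y')-1}{\varepsilon}\to\psi(y)\qquad\text{as }\varepsilon\downarrow0,\ y'\to y.\tag{3.1}$$

The function $\psi$ need not be continuous or of bounded variation. It is locally bounded, so it has a derivative $\psi'$ in the sense of distributions. For $j\ne k$, the distribution $\psi'(z_k)z_j$ acts on a test function $\theta$ by
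$$\langle\psi'(z_k)z_j,\theta\rangle=-\int\psi(z_k)\,z_j\,\partial_k\theta(z)\,dz .$$
Define
$$\mathrm{IF}_k(z)=\sum_{j<k}c_{kj}\,\psi'(z_j)z_k\,v_j+\sum_{j>k}c_{kj}\,\psi'(z_k)z_j\,v_j .\tag{3.2}$$
For smooth $\psi$, this is formula (3.3) of Croux and Ruiz-Gazen (2005).

**Theorem 1.** *Let $H$ be as in Section 2, let $S$ satisfy (S1), and let $1\le k\le p$.*

*(a) If (3.1) holds at $z_1,\dots,z_p$, and hence for almost every $x$,*
$$\lim_{\varepsilon\downarrow0}\frac{\lambda_{S,k}(H_{\varepsilon,x})-\lambda_k}{\varepsilon}=2\lambda_k\psi(z_k).$$

*(b) For every continuously differentiable $\theta$ with compact support,*
$$\lim_{\varepsilon\downarrow0}\int\frac{v_{S,k}(H_{\varepsilon,x})-v_k}{\varepsilon}\,\theta(z)\,dz=\langle\mathrm{IF}_k,\theta\rangle .$$
*In the same sense, $(C_S(H_{\varepsilon,x})-\Sigma)/\varepsilon$ converges to*
$$2\sum_i\lambda_i\psi(z_i)v_iv_i^t+\sum_{i<j}\sqrt{\lambda_i\lambda_j}\,\psi'(z_i)z_j\,(v_iv_j^t+v_jv_i^t).$$

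*(c) Fix $x$. Suppose that for each $y\in\{z_1,\dots,z_k\}$ there is a number $\psi_1(y)$ such that*
$$s(\varepsilon,y+h)-s(\varepsilon,y)=\varepsilon h\,\psi_1(y)+o(\varepsilon^2+h^2)\qquad\text{as }(\varepsilon,h)\to0 .\tag{3.3}$$
*Then $(v_{S,k}(H_{\varepsilon,x})-v_k)/\varepsilon$ converges to (3.2), with $\psi_1$ in place of $\psi'$.*

Croux and Ruiz-Gazen assume that $s$ is twice continuously differentiable at all points $(0,y)$. Since $s(0,\cdot)=1$, Taylor's formula then gives (S1), with (3.1) and (3.3) holding everywhere and $\psi_1=\psi'$. Their theorem is therefore contained in (a) and (c). Part (b) is the main assertion. Section 5 shows that under (S1) alone it cannot be strengthened to pointwise convergence.

Part (b) comes from a bound that involves neither point masses nor a limit. Let $dR$ be the Haar probability measure on the rotation group $SO(p)$. For $X\sim G$, let $G_R$ be the law of $\Sigma^{1/2}R^t\Sigma^{-1/2}X$. Since $H_R=H$, this operation moves only the departure from the model. For $\varphi\in C^1(SO(p))$, put
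$$E_{kj}=v_jv_k^t-v_kv_j^t,\qquad L_{kj}\varphi(R)=\frac{d}{dh}\varphi(Re^{hE_{kj}})\Big|_{h=0},$$
$$D_{kj}(\varphi,f)=-\int L_{kj}\varphi(R)\,f(Rv_k)\,dR .$$
For smooth $f$, the last quantity is the $\varphi$-weighted average of the derivative of $f$ at $Rv_k$ in the direction $Rv_j$. Finally, let $\tau(f,r)$ be the mean of $\operatorname{osc}(f;u,r)$ over the unit sphere. This is an averaged modulus of continuity, as in Sendov and Popov (1988).

**Theorem 2.** *There are positive constants $\delta_0,K,C$, depending only on $\Sigma$, with the following property. Let $S$ be any scale functional and $G$ any distribution such that $f=f_G$ is continuous and $\sup|f|\le\delta^2$, where $0<\delta\le\delta_0$. Then the eigenvectors of $G_R$ are unique for almost every $R$. For every $k$ and every $\varphi\in C^1(SO(p))$,*
$$\int\varphi(R)\{v_{S,k}(G_R)-v_k\}\,dR=\sum_{j<k}c_{kj}D_{jk}(\varphi,f)\,v_j+\sum_{j>k}c_{kj}D_{kj}(\varphi,f)\,v_j+\rho_k,\tag{3.4}$$
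*where $\|\rho_k\|\le C\|\varphi\|_{C^1}\,\tau(f,K\delta)$.*

Suppose, for instance, that $|\log S|\le\gamma\varepsilon$ on the $\varepsilon$-contamination neighbourhood of $F_0$. Then (3.4) is $O(\varepsilon)$, uniformly over all contaminating distributions for which $f_G$ is continuous. The large values of the unbounded function (3.2) thus cancel in every fixed smooth average over rotations.

## 4 Asymptotic Variances

Let $X_1,\dots,X_n$ be a sample from $H$, and write $Z^{(i)}=\Sigma^{-1/2}X_i$. Let $\hat v_k$ and $\hat\lambda_k$ be the PP estimators based on an equivariant scale estimator $S_n$. The sample version of (S1) is as follows.

**(S2)** The estimator $S_n$ is continuous in the observations. For samples from $F_0$,
$$S_n=1+n^{-1}\sum_i\psi(Y_i)+o_P(n^{-1/2}),\qquad E\psi(Y)=0,\quad E\psi(Y)^2<\infty .$$
The process $u\mapsto\sqrt n\{S_n(u^tZ^{(1)},\dots,u^tZ^{(n)})-1\}$ is asymptotically equicontinuous in probability on the unit sphere.

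Half-spaces form a Donsker class. The last requirement therefore follows from the functional delta method when $S_n$ is the plug-in version of a functional that is Hadamard differentiable at $F_0$ in the supremum norm, tangentially to the continuous functions.

Put $J=E_H[\psi'(Z_1)^2Z_2^2]$ if $\psi$ has a locally absolutely continuous version, and $J=\infty$ otherwise. When $J<\infty$, sign symmetry shows that $\mathrm{IF}_k(Z)$ has mean zero and covariance matrix
$$\Gamma_k=J\sum_{j\ne k}c_{kj}^2\,v_jv_j^t .$$
At the normal model, this is the asymptotic variance in Corollary 1 of Croux and Ruiz-Gazen (2005).

**Theorem 3.** *Let $H$ be as in Section 2 with $g>0$, and assume (S2). Fix $k$ and put $\xi_n=\sqrt n(\hat v_k-v_k)$. Then*
$$\sqrt n(\hat\lambda_k-\lambda_k)=2\lambda_kn^{-1/2}\sum_i\psi(Z^{(i)}_k)+o_P(1),$$
*and the following statements hold.*

*(a) If $J=\infty$, then $E\|\xi_n\|\to\infty$.*

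*(b) If $J<\infty$, then $\liminf E\,\ell(\xi_n)\ge E\,\ell(\xi)$ for every convex $\ell:\mathbb R^p\to[0,\infty)$, where $\xi\sim N(0,\Gamma_k)$.*

*(c) If $E\|\xi_n\|^2$ is bounded, then $J<\infty$ and*
$$E\|\xi_n\|^2=\operatorname{trace}\Gamma_k+E\Big\|\xi_n-n^{-1/2}\sum_i\mathrm{IF}_k(Z^{(i)})\Big\|^2+o(1).$$

When $J<\infty$, the mean squared error therefore attains the bound $\operatorname{trace}\Gamma_k$ if and only if the influence function expansion holds in quadratic mean. In (c), that expansion plays the role of the projection of Hájek (1968).

**Corollary 1.** *Let $H$ be normal and assume (S2). Let $e=1/(2E\psi(Y)^2)$ be the Gaussian efficiency of the scale. Then, for every $k$,*
$$\limsup_{n\to\infty}\frac{\sum_{j\ne k}c_{kj}^2}{nE\|\hat v_k-v_k\|^2}\le\frac1J\le\frac e{2-e}.$$

The numerator is the trace of the asymptotic variance of the classical estimator, so the left side is an efficiency in terms of mean squared error. An efficiency of 95% for an eigenvector requires more than 97% for the scale. For the estimator $Q_n$ of Rousseeuw and Croux (1993), $e\approx0.82$ gives a bound of about $0.70$, close to the value $0.67$ reported by Croux and Ruiz-Gazen.

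## 5 Examples

In both examples $H$ is normal.

### 5.1 The median absolute deviation

Let $y_0$ be the third quartile of $F_0$, let $f_0$ be its density, and take $S=\mathrm{MAD}/y_0$. Under $(1-\varepsilon)F_0+\varepsilon\Delta_y$, the median $t$ is $O(\varepsilon)$. The MAD is the value of $r$ at which
$$(1-\varepsilon)\{F_0(t+r)-F_0(t-r)\}+\varepsilon1\{|y-t|\le r\}$$
crosses $1/2$. Both depend continuously on $y$. Expanding at $r=y_0$ gives (S1), with
$$\psi(y)=\frac{\operatorname{sign}(|y|-y_0)}{4y_0f_0(y_0)},\qquad\psi'=\frac{\Delta_{y_0}-\Delta_{-y_0}}{2y_0f_0(y_0)} .$$

Near any $y\notin\{0,\pm y_0\}$, the function $s(\varepsilon,\cdot)$ is constant for small $\varepsilon$. By Theorem 1(c), the ordinary influence function of every eigenvector is zero almost everywhere. It misses the whole first order effect, which by Theorem 1(b) is a nonzero vector measure carried by the hyperplanes $z_i=\pm y_0$.

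The MAD satisfies (S2), by the delta method argument in van der Vaart (1998, Section 21.3). Theorem 3(a) then proves, in terms of mean error, the zero efficiency that Croux and Ruiz-Gazen inferred from an analogy with regression.

### 5.2 Failure of the pointwise formula for a smooth influence function

Let $S^{(1)}$ be the standard deviation and $S^{(2)}=(\mu_4/3)^{1/4}$, where $\mu_4$ is the fourth central moment. Their influence functions are $\psi^{(1)}(y)=(y^2-1)/2$ and $\psi^{(2)}(y)=(y^4-3)/12$. Choose a continuous function $q$, with $q(t)=t+o(t)$ at zero, that is constant on each interval $|t-4^{-n}|\le4^{-n}/n$, $n\ge3$. The scale
$$S=S^{(1)}\exp\{q(\log(S^{(2)}/S^{(1)}))\}$$
satisfies (S1) with $\psi=\psi^{(2)}$.

Let $|z_1|>3$, so that $\psi^{(2)}(z_1)>\psi^{(1)}(z_1)$. For large $n$, choose $\varepsilon_n\asymp4^{-n}$ such that $\log(S^{(2)}/S^{(1)})=4^{-n}$ at $(\varepsilon_n,z_1)$. For $|y-z_1|=O(\sqrt{\varepsilon_n})$, this logarithm changes by $O(\varepsilon_n^{3/2})=o(4^{-n}/n)$. So $S$ and $S^{(1)}$ are proportional on the region in which Lemma 1 places their first eigenvectors.

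Along $\varepsilon_n$, the difference quotient of $v_{S,1}$ therefore tends to (3.2) computed from $\psi^{(1)}$. For almost every such $x$, this differs from (3.2) computed from $\psi$.

## 6 Conclusion

At elliptical distributions with distinct eigenvalues, a first order expansion of the scale determines the influence function of all PP eigenvectors in the sense of distributions. A second order condition is needed only to evaluate it at a given point. Under (S2) and with $g>0$, the variance computed from it is a lower bound on the limiting mean squared error.

The results concern exact maximizers in fixed dimension. Theorem 3 bounds expected losses and does not give the limiting distribution of the eigenvectors.

## 7 Appendix

Unless another dependence is indicated, the constants $c,C$ and those in $O(\cdot)$ depend only on $\Sigma$ up to the end of the proof of Theorem 2. We decrease $\delta_0$ when needed.

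**Proof of Lemma 1.** Write $a_i=v_{S,i}(G)$ and $t_k^2=\sum_{i<k}\|a_i-v_i\|^2$. Let $a$ be a unit vector orthogonal to $a_1,\dots,a_{k-1}$, with $v_k^ta\ge0$. Then
$$\sum_{i<k}(v_i^ta)^2\le t_k^2,\qquad\|a-v_k\|^2\le2\sum_{i\ne k}(v_i^ta)^2 .$$
Hence $\frac12\log(a^t\Sigma a/\lambda_k)\le Ct_k^2-c\|a-v_k\|^2$. We also have $|\log(a^t\Sigma a/\lambda_k)|\le C\|a-v_k\|^2$.

For small $t_k$, the normalized projection $b$ of $v_k$ on the feasible subspace satisfies $\|b-v_k\|\le Ct_k$. Comparing $a_k$ with $b$ in (2.1) gives
$$c\|a_k-v_k\|^2\le Ct_k^2+f_G(u(a_k))-f_G(u(b)).\tag{7.1}$$
The last difference is at most $2\delta^2$, so induction yields $\|a_k-v_k\|\le C\delta$. This remains true if each maximum is attained only to within $\delta^2$.

For a suitable $K_0$, both $u(a_k)$ and $u(b)$ are now within $K_0\delta$ of $v_k$. The difference in (7.1) is then at most $\omega$, and a second induction proves the first assertion. The second follows from (2.1). $\square$

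**Preparation for Theorem 2.** Put $\kappa^0_l=1/\lambda_l$. For $\kappa$ near $\kappa^0$, let
$$M=R\operatorname{diag}(\kappa)R^t,\qquad r_l=Rv_l,\qquad T_M(w)=f\Big(\frac w{\|w\|}\Big)-\frac12\log\frac{w^tMw}{w^tw}.$$
Take $\kappa=\kappa^0$ and substitute $w=R\Sigma^{1/2}a$. The PP problem for $G_R$ becomes the successive maximization of $T_M$ over $M$-orthogonal lines. Thus $f$ stays fixed and only the metric $M$ varies. The eigenvalues are distinct, so $(R,\kappa)\mapsto M$ is a local diffeomorphism, with
$$\dot\kappa_l=r_l^t\dot Mr_l,\qquad r_i^t\dot r_l=\frac{r_i^t\dot Mr_l}{\kappa_l-\kappa_i}\quad(i\ne l).\tag{7.2}$$

Fix $k<j$. A *flag* $\mathcal F$ is a chain of subspaces $\mathcal F_1\subset\dots\subset\mathcal F_{k-1}$ with $\dim\mathcal F_i=i$. Let $P_i$ be the Euclidean projector on $\mathcal F_i$, and put
$$d=d(\mathcal F,R)=\max_{i<k}\Big\|P_i-\sum_{l\le i}r_lr_l^t\Big\|,$$
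with $d=0$ if $k=1$. For small $d$, apply Gram–Schmidt in the inner product $M$ to
$$P_1r_1,\ \dots,\ P_{k-1}r_{k-1},\ r_k,\ \dots,\ r_p .$$
Call the resulting basis $b_1,\dots,b_p$, and put $n_i=Mb_i$. For $i\le k$, the $M$-orthogonal complement of $\mathcal F_{i-1}$ is $V_i=\operatorname{span}(b_i,\dots,b_p)$, where $\mathcal F_0=\{0\}$.

The matrix $U$ with entries $U_{li}=\sqrt{\kappa_l}\,r_l^tb_i=r_l^tn_i/\sqrt{\kappa_l}$ is orthogonal, and $U=I+O(d)$. By construction, $U_{li}=0$ for $k\le l<i$. Since $U+U^t-2I=-(U-I)^t(U-I)$, it follows that
$$(U_{li})_{l,i\ge k}=I+O(d^2).\tag{7.3}$$
In particular, $U_{lk}U_{lj}=O(d^2)$ for every $l$. The matrix $(U_{li}^2)_{l,i\le p}$ also equals $I+O(d^2)$. So the linear systems
$$\sum_iU_{li}^2\alpha_i=-2U_{lk}U_{lj},\qquad\sum_iU_{li}^2\beta_i=3l\qquad(l=1,\dots,p)$$
have smooth solutions $\alpha_i=O(d^2)$ and $\beta_i=3i+O(d^2)$.

For fixed $\mathcal F$, define two flows on the pairs $(R,\kappa)$:
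$$\mathcal A_h:\quad\dot M=n_kn_j^t+n_jn_k^t+\sum_i\alpha_in_in_i^t,\qquad\qquad\mathcal B_h:\quad\dot M=\sum_i\beta_in_in_i^t .$$
The vector fields are smooth in $(\mathcal F,R,\kappa)$. By compactness, the flows exist for a fixed short time and have uniformly bounded derivatives.

**Lemma 2.** *There are $d_0,h_0>0$ such that the following holds for starting points $(R,\kappa^0)$ with $d\le d_0$, and for $0\le h\le h_0$.*

*(i) The flow $\mathcal A_h$ preserves $\kappa$, and $\mathcal B_h$ sends $\kappa^0$ to $\kappa^h=(e^{3lh}\kappa^0_l)_l$. As maps of $R$, both are injective with Jacobian $1+O(h)$. At $h=0$, the velocity $R^t\dot R$ equals $-c_{kj}E_{kj}+O(d)$ for $\mathcal A$, and $O(d)$ for $\mathcal B$.*

*(ii) Both flows preserve the lines through $b_1,\dots,b_{k-1}$ and the spaces $V_1,\dots,V_k$.*

*(iii) If $\tilde M$ is the image of $M$ under $\mathcal B_h$ or $\mathcal B_h\circ\mathcal A_h$, then*
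$$T_{\tilde M}(w)-T_{\tilde M}(b_i)\le T_M(w)-T_M(b_i)\qquad(i<k,\ 0\ne w\in V_i).$$

**Proof.** Part (i) follows from (7.2), the definitions of $\alpha$ and $\beta$, and the identity $\sqrt{\kappa^0_k\kappa^0_j}/(\kappa^0_j-\kappa^0_k)=c_{kj}$.

For (ii), consider the linear space of symmetric forms for which the decomposition
$$\mathbb Rb_1\oplus\dots\oplus\mathbb Rb_{k-1}\oplus V_k$$
is orthogonal. At each nearby point of this space, $\mathcal F$ produces the same decomposition, and both vector fields belong to the space. So the flows stay in it.

For (iii), use the basis $b_1,\dots,b_p$, in which $M$ is the identity. By (ii), $\tilde M$ is exactly block diagonal, with scalar blocks $m_1,\dots,m_{k-1}$ and a last block $\tilde M_0$. Expansion in $h$ gives
$$m_i=1+h\{3i+O(d^2+h)\},\qquad\lambda_{\min}(\tilde M_0)\ge1+h\{3k-1-C(d^2+h)\}.$$
Hence $m_1\le\dots\le m_{k-1}\le\lambda_{\min}(\tilde M_0)$. On $V_i$, the ratio $w^t\tilde Mw/w^tMw$ is therefore smallest at $b_i$, which is (iii). $\square$

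Let $\mathcal F(R)$ be the flag spanned by the first $k-1$ maximizing lines at $(R,\kappa^0)$. By Lemma 1, $d(\mathcal F(R),R)\le C\delta$. Let $R_h$ be the image of $R$ under the flow $\mathcal A_h$ that belongs to $\mathcal F(R)$.

The map $R\mapsto R_h$ may be discontinuous, but the next lemma shows that it nearly preserves measure. The use of a comparison to obtain a one-sided Jacobian bound is in the spirit of the contact set method of Alexandrov, Bakelman and Pucci (see Caffarelli and Cabré 1995).

**Lemma 3.** *Under the assumptions of Theorem 2, suppose that $\mathcal F(R)$ is unique for almost every $R$. Let $\chi\ge0$ be smooth on $SO(p)$, and let $\eta$ be a Borel function with $|\eta(\mathcal F,R)|\le\chi(R)$. Then, for $0\le h\le h_0$,*
$$\Big|\int\{\eta(\mathcal F(R),R_h)-\eta(\mathcal F(R),R)\}\,dR\Big|\le Ch\int(\chi+\delta\|\nabla\chi\|)\,dR+O_\chi(h^2).\tag{7.4}$$

**Proof.** *A finite problem.* Take a dense sequence $q_1,q_2,\dots$ in the unit sphere. At each step $i<k$, allow as candidates only the nonzero $M$-orthogonal projections of $q_1,\dots,q_N$ on the feasible subspace. Choose the first candidate that maximizes $T_M$. The resulting flag $\mathcal F^N(R,\kappa)$ is spanned by the selected $q$'s, so it takes finitely many values.

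As $N\to\infty$, the candidates become dense in the feasible directions, uniformly in $R$. Since $f$ is uniformly continuous, the proof of Lemma 1 gives $d(\mathcal F^N(R,\kappa^0),R)\le C\delta$ for all $R$ when $N$ is large. By continuity, every limit point of $\mathcal F^N(R,\kappa^0)$ solves the original problem. Thus $\mathcal F^N(R,\kappa^0)\to\mathcal F(R)$ almost everywhere.

*Injectivity.* Apply to $(R,\kappa^0)$ either $\mathcal B_h$ or $\mathcal B_h\circ\mathcal A_h$, using the flag $\mathcal F^N(R,\kappa^0)$. Call the image $(\tilde R,\kappa^h)$. We claim that
$$\mathcal F^N(\tilde R,\kappa^h)=\mathcal F^N(R,\kappa^0).\tag{7.5}$$
Indeed, if the first $i-1$ choices are unchanged, then so are the candidates at step $i$, by Lemma 2(ii). The selected candidate is a multiple of $b_i$, and by Lemma 2(iii) it remains the first maximizer.

By (7.5), the flag can be recovered from $\tilde R$. Hence $R\mapsto\tilde R$ is injective on all of $SO(p)$. On each of finitely many pieces it agrees with a smooth injective map of Jacobian $1+O(h)$. For Haar distributed $R$, the two versions of $\tilde R$ therefore have densities $\pi_1,\pi_2\le1+Ch$.

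*Comparison of the densities.* This bound implies $|\pi_s-1|\le2Ch-(\pi_s-1)$ for $s=1,2$. By Lemma 2(i) and $\int L_{kj}\chi\,dR=0$,
$$\Big|\int\chi(\pi_s-1)\,dR\Big|=\Big|\int\{\chi(\tilde R)-\chi(R)\}\,dR\Big|\le Ch\delta\int\|\nabla\chi\|\,dR+O_\chi(h^2).$$
So $\int\chi|\pi_1-\pi_2|\,dR$ is bounded by the right side of (7.4). Taking $\chi=1$ gives $\int|\pi_1-\pi_2|\,dR\le Ch$.

Now apply the following operation to $\tilde R$: recover the flag by (7.5), and run its flow $\mathcal B$ backwards for time $h$. The first version of $\tilde R$ yields $(\mathcal F^N,R)$, and the second yields $(\mathcal F^N,\mathcal A_hR)$. The operation is the same in both cases, and it moves $\tilde R$ by $O(h)$. For the finite problem, the left side of (7.4) is therefore at most
$$\int\{\chi+O_\chi(h)\}\,|\pi_1-\pi_2|\,dR .$$
This proves (7.4) for that problem, uniformly in large $N$.

Letting $N\to\infty$ proves (7.4) for continuous $\eta$. The supremum over continuous $\eta$ with $|\eta|\le\chi$ is the $\chi$-weighted total variation distance between the two laws. Hence (7.4) also holds for Borel $\eta$. $\square$

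**Proof of Theorem 2.** Write $a_k=v_{S,k}(G_R)$ and $\omega(R)=\sum_i\operatorname{osc}(f;Rv_i,K_0\delta)$. Since $f_{G_R}(u)=f(Ru)$, Lemma 1 gives
$$\|a_k-v_k\|^2+d(\mathcal F(R),R)^2\le C\omega(R).\tag{7.6}$$
We use induction on $k<p$, assuming that the first $k-1$ eigenvectors are unique almost everywhere.

Put $m(\mathcal F,R)=\max_{w\in V_k\setminus\{0\}}T_M(w)$, at $\kappa=\kappa^0$. Write $w=\sum_{i\ge k}y_ib_i$ with $\|y\|=1$, where $y_i=0$ for $i<k$. The derivative of $T_M(w)$ along the flow $\mathcal A$ for the pair $(k,j)$ is $-\gamma_j(y)$, where
$$\gamma_j(y)=y_ky_j+\tfrac12\sum_{i\ge k}\alpha_iy_i^2 .$$
The coefficients $\alpha_i$ depend on $j$, but the basis does not.

*Uniqueness.* Along this flow $V_k$ is fixed. So $m$, as a function of $h$, is a maximum of functions with uniformly bounded second derivatives. It is therefore differentiable outside a countable set, and wherever it is differentiable, all maximizers have the same value of $\gamma_j$.

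Let $\mathcal N_j$ be the Borel set of pairs $(\mathcal F,R)$ at which two maximizers have different values of $\gamma_j$. By Fubini's theorem, for almost every $h$ the event $(\mathcal F(R),R_h)\in\mathcal N_j$ has probability zero. Apply Lemma 3 with $\eta=1_{\mathcal N_j}$ and $\chi=1$, and let $h\downarrow0$ through such values. It follows that $(\mathcal F(R),R)\notin\mathcal N_j$ almost everywhere, for every $j>k$.

The vector corresponding to $w$ in the original coordinates is $Uy$. By (7.6), every maximizer satisfies $\|y-v_k\|^2\le C\omega(R)\le C\delta^2$, after a choice of sign. On a ball of radius $C\delta$, the map $(y_j)_{j>k}\mapsto(\gamma_j(y))_{j>k}$, with $y_k=(1-\sum_{j>k}y_j^2)^{1/2}$, has derivative $I+O(\delta^2)$. It is thus injective. This proves uniqueness at step $k$ and completes the induction. The last eigenvector is determined by the others.

*The components with $j>k$.* Dots now denote derivatives along $h\mapsto(\mathcal F(R),R_h)$ at $h=0$. At a unique maximizer, the derivative of the maximum equals the derivative of the criterion (Danskin 1967). By (7.3) and (7.6), for almost every $R$,
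$$\dot m=-\gamma_j(y)=-v_j^ta_k+O(\omega(R)).\tag{7.7}$$

Let $\tilde f$ be the average of $f$ against a smooth, nonnegative, rotation invariant kernel of radius $\delta$. Then
$$|\tilde f(u)-f(u)|+\delta\|\nabla\tilde f(u)\|\le C\operatorname{osc}(f;u,\delta).$$
Put
$$\eta_0(\mathcal F,R)=m(\mathcal F,R)-\tfrac12\log\lambda_k-\tilde f(Rv_k).$$
Lemma 1, Lemma 2(i) and (7.7) give, at $(\mathcal F(R),R)$,
$$|\eta_0|\le C_1\omega(R),\qquad\dot\eta_0=-v_j^ta_k+c_{kj}L_{kj}[\tilde f(Rv_k)]+O(\omega(R)).\tag{7.8}$$

We need a smooth majorant of $\omega$. Let $K=K_0+1$, smooth the function $u\mapsto\operatorname{osc}(f;u,K\delta)$ with the same kernel, and let $\chi_0(R)$ be the sum of its values at $Rv_1,\dots,Rv_p$. Then
$$\chi_0\ge\omega,\qquad\int(\chi_0+\delta\|\nabla\chi_0\|)\,dR\le C\tau(f,K\delta).$$

For $\sigma>0$, apply Lemma 3 with $\chi=C_1\|\varphi\|_\infty\chi_0+\sigma$, taking for $\eta$ the function $\varphi\eta_0$ truncated at $\pm\chi$. Along the flow, $\varphi\eta_0$ and $\chi$ are Lipschitz in $h$, uniformly in $R$. So the truncation is inactive for small $h$, and dominated convergence applies. Divide (7.4) by $h$, let $h\downarrow0$, and then let $\sigma\downarrow0$. We obtain
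$$\Big|\int(\dot\varphi\,\eta_0+\varphi\,\dot\eta_0)\,dR\Big|\le C\|\varphi\|_\infty\,\tau(f,K\delta).$$
Insert (7.8), integrate $L_{kj}$ by parts, and replace $\tilde f$ by $f$. Each error is at most $C\|\varphi\|_{C^1}\int\omega\,dR$. Hence
$$\int\varphi\,v_j^ta_k\,dR=c_{kj}D_{kj}(\varphi,f)+O\big(\|\varphi\|_{C^1}\tau(f,K\delta)\big).$$

*The other components.* For every $k\le p$, orthonormality and (7.6) give $v_k^ta_k-1=O(\omega)$, and $v_j^ta_k=-v_k^ta_j+O(\omega)$ for $j<k$. Since $c_{kj}=-c_{jk}$, (3.4) follows. $\square$

**Proof of Theorem 1.** Put $\psi_\varepsilon(y)=\varepsilon^{-1}\log s(\varepsilon,y)$. These functions are locally bounded, uniformly for small $\varepsilon$, and have the limit in (3.1). For $G=H_{\varepsilon,x}$, the function $f_G$ is $f_z(u)=\varepsilon\psi_\varepsilon(u^tz)$. On a ball $\|z\|\le B$ we may take $\delta^2=C_B\varepsilon$.

(a) Condition (3.1) gives $\omega=o(\varepsilon)$ in Lemma 1, and the assertion follows.

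(b) Let the ball contain the support of $\theta$. Passing from $G$ to $G_R$ replaces $z$ by $R^tz$. Apply Theorem 2 with $\varphi(R)=\theta(R^tz)$, whose $C^1$ norm is bounded uniformly over the ball, and integrate over $z$. By rotation invariance of Lebesgue measure, the left side of (3.4) becomes
$$\int\{v_{S,k}(H_{\varepsilon,x})-v_k\}\,\theta(z)\,dz .$$
The function $L_{kj}\varphi(R)$ is $z_j\partial_k\theta-z_k\partial_j\theta$ evaluated at $R^tz$. The second term integrates to zero against $\psi_\varepsilon(z_k)$, so
$$\varepsilon^{-1}\int D_{kj}(\varphi,f_z)\,dz=-\int\psi_\varepsilon(z_k)\,z_j\,\partial_k\theta(z)\,dz\to\langle\psi'(z_k)z_j,\theta\rangle .$$
For the remainder, rotation invariance gives
$$\varepsilon^{-1}\int_{\|z\|\le B}\tau(f_z,K\delta)\,dz\le\int_{\|z\|\le B}\ \sup_{|y-z_1|,\,|y'-z_1|\le KB\delta}|\psi_\varepsilon(y)-\psi_\varepsilon(y')|\,dz .$$
This tends to zero by (3.1) and dominated convergence.

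The terms of $C_S-\Sigma$ that are nonlinear in the eigenvalue and eigenvector errors are $O(\varepsilon^{3/2}+\omega)$. Their integral over the ball is likewise $o(\varepsilon)$. The convergence in (a) is bounded on the ball, so the formula for $C_S$ follows.

(c) Write $a_i=v_{S,i}(H_{\varepsilon,x})$. By Lemma 1, $a_i\to v_i$. Assume the assertion for $i<k$. If $a\to v_k$ is a unit vector orthogonal to $a_1,\dots,a_{k-1}$, then
$$v_i^ta=-(a_i-v_i)^ta=-v_k^ta_i+o(\varepsilon)\qquad(i<k).$$
This gives the first sum in (3.2).

For $j>k$, put $t_j=v_j^ta$ and $t_j^*=\varepsilon c_{kj}\psi_1(z_k)z_j$. We have
$$u(a)^tz-z_k=\sum_{j\ne k}\sqrt{\lambda_j/\lambda_k}\,(v_j^ta)\,z_j+O(\|a-v_k\|^2).$$
By (2.1) and (3.3), up to a term that does not depend on $a$,
$$\log S(H^a_{\varepsilon,x})=-\sum_{j>k}\frac{\lambda_k-\lambda_j}{2\lambda_k}(t_j-t_j^*)^2+o(\varepsilon^2+\|t\|^2).$$
The normalized projection of $v_k+\sum_{j>k}t_j^*v_j$ on the feasible subspace has $t=t^*+o(\varepsilon)$. Comparison with this vector shows that the maximizer also has $t=t^*+o(\varepsilon)$. $\square$

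**Proof of Theorem 3.** Let $f_n(u)=\log S_n(u^tZ^{(1)},\dots,u^tZ^{(n)})$ and $\delta=n^{-1/5}$. By (S2), $\sup|f_n|=O_P(n^{-1/2})$, so Lemma 1 and Theorem 2 apply with probability tending to one. Equicontinuity makes $\omega$ and $\tau(f_n,K\delta)$ of order $o_P(n^{-1/2})$. Lemma 1 gives the expansion of the eigenvalue.

The difference $\sqrt nf_n(u)-n^{-1/2}\sum_i\psi(u^tZ^{(i)})$ tends to zero in probability for each $u$. On the event $\sqrt n\sup|f_n|\le B$ it is bounded in $L^2$, uniformly in $u$ and $n$. Since $B$ is arbitrary, the integral of its absolute value over the sphere is $o_P(1)$.

Let $\xi_n(R)$ be $\xi_n$ computed from the standardized sample $R^tZ^{(1)},\dots,R^tZ^{(n)}$. It has the same law as $\xi_n$. For a smooth probability density $\varphi$ on $SO(p)$, Theorem 2 gives
$$\bar\xi_n:=\int\varphi(R)\,\xi_n(R)\,dR=n^{-1/2}\sum_i\Psi_\varphi(Z^{(i)})+o_P(1).\tag{7.9}$$
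Here $\Psi_\varphi$ is (3.2) with each term $\psi'(z_l)z_j$ replaced by the centred, square integrable function
$$\Psi^{lj}_\varphi(z)=-\int L_{lj}\varphi(R)\,\psi((R^tz)_l)\,dR .$$
Jensen's inequality, the central limit theorem and Fatou's lemma yield
$$\liminf E\,\ell(\xi_n)\ge\liminf E\,\ell(\bar\xi_n)\ge E\,\ell(\xi_\varphi),\qquad\xi_\varphi\sim N(0,\operatorname{Cov}\Psi_\varphi(Z)).\tag{7.10}$$
We now let the support of $\varphi$ shrink to the identity.

(a) For a smooth test function $\theta$, the function $A(R)=\int\psi(z_l)\theta(Rz)\,dz$ is smooth, and
$$\int\Psi_\varphi^{lj}\,\theta\,dz=\int\varphi\,L_{lj}A\,dR\to L_{lj}A(I)=\langle\psi'(z_l)z_j,\theta\rangle .$$
Suppose that $\Psi^{lj}_\varphi(Z)$ stays bounded in $L^2$ along some sequence of $\varphi$'s. Since $g$ is positive and continuous, a weak limit in $L^2$ represents the distribution $\psi'(z_l)z_j$. Testing against product functions shows that $\psi'$ is a locally integrable function, and then $J<\infty$.

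So if $J=\infty$, the variance of each $\Psi^{lj}_\varphi(Z)$ tends to infinity. Apply (7.10) with $\ell=\|\cdot\|$.

(b) If $J<\infty$, integration by parts gives $\Psi_\varphi(z)=\int\varphi(R)\,\mathrm{IF}_k(R^tz)\,dR$. Rotations act continuously on $L^2$, so $\Psi_\varphi(Z)\to\mathrm{IF}_k(Z)$ in $L^2$. The assertion follows from (7.10) and Fatou's lemma.

(c) By (a), $J<\infty$. Put $\zeta_n(R)=n^{-1/2}\sum_i\mathrm{IF}_k(R^tZ^{(i)})$ and $\zeta_n=\zeta_n(I)$. Since $E[\xi_n(R)^t\zeta_n(R)]$ does not depend on $R$,
$$\big|E[\xi_n^t\zeta_n]-E[\bar\xi_n^{\,t}\zeta_n]\big|\le\|\xi_n\|_{L^2}\sup_{R\in\operatorname{supp}\varphi}\|\mathrm{IF}_k(R^tZ)-\mathrm{IF}_k(Z)\|_{L^2}.$$
The remainder in (7.9) is bounded in $L^2$, and $\|\zeta_n\|^2$ is uniformly integrable. Hence $E[\bar\xi_n^{\,t}\zeta_n]\to E[\Psi_\varphi(Z)^t\,\mathrm{IF}_k(Z)]$. Shrinking the support of $\varphi$ gives
$$E[\xi_n^t\zeta_n]\to\operatorname{trace}\Gamma_k=E\|\zeta_n\|^2 .$$
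Expanding $E\|\xi_n-\zeta_n\|^2$ finishes the proof. $\square$

**Proof of Corollary 1.** The first inequality follows from Theorem 3(a) and (b). For the second, we may assume that $J=E\psi'(Y)^2$ is finite.

Equivariance under a change of sign makes $\psi$ even almost everywhere. If the observations are multiplied by $1+n^{-1/2}$, equivariance shifts the limiting mean of $\sqrt n(S_n-1)$ by one. Le Cam's third lemma (van der Vaart 1998, Example 6.7) identifies this shift with the covariance of $\psi(Y)$ and the scale score $Y^2-1$. Thus $E[\psi(Y)(Y^2-1)]=1$.

Let $\hat\psi_m$ be the coefficients of $\psi$ in the orthonormal Hermite basis. Only even $m\ge2$ occur, and $\hat\psi_2^2=1/2$. Therefore
$$J=\sum_mm\,\hat\psi_m^2\ge1+4\big(E\psi(Y)^2-\tfrac12\big)=\frac{2-e}{e}.\qquad\square$$

## References

Bali, J.L. and Boente, G. (2015). Influence function of projection-pursuit principal components for functional data. *J. Multivariate Anal.* 133, 173–199.

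Bali, J.L., Boente, G., Tyler, D.E. and Wang, J.-L. (2011). Robust functional principal components: a projection-pursuit approach. *Ann. Statist.* 39, 2852–2882.

Boente, G., Pires, A.M. and Rodrigues, I.M. (2002). Influence functions and outlier detection under the common principal components model: a robust approach. *Biometrika* 89, 861–875.

Caffarelli, L.A. and Cabré, X. (1995). *Fully Nonlinear Elliptic Equations*. American Mathematical Society.

Croux, C. and Ruiz-Gazen, A. (2005). High breakdown estimators for principal components: the projection-pursuit approach revisited. *J. Multivariate Anal.* 95, 206–226.

Cui, H., He, X. and Ng, K.W. (2003). Asymptotic distributions of principal components based on robust dispersions. *Biometrika* 90, 953–966.

Danskin, J.M. (1967). *The Theory of Max-Min*. Springer.

Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* 39, 325–346.

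Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J. and Stahel, W.A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley.

Li, G. and Chen, Z. (1985). Projection-pursuit approach to robust dispersion matrices and principal components: primary theory and Monte Carlo. *J. Amer. Statist. Assoc.* 80, 759–766.

Rousseeuw, P.J. and Croux, C. (1993). Alternatives to the median absolute deviation. *J. Amer. Statist. Assoc.* 88, 1273–1283.

Sendov, B. and Popov, V.A. (1988). *The Averaged Moduli of Smoothness*. Wiley.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.
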